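# Minimax misclassification rates for every covariance spectrum in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well two linearly separable populations can be classified when the only assumptions are the width $\gamma$ of the separating slab and bounds $\lambda_1\ge\lambda_2\ge\cdots$ on their covariance eigenvalues. With $n$ observations per class and $\lambda_1\ge\gamma^2$, the minimax misclassification rate is within absolute constants of $\min(1,\varepsilon)$, where
$$n\varepsilon=\sum_j\min\{1,\lambda_j/(\varepsilon\gamma^2)\}^2 .$$
A classifier without tuning parameters attains this rate, whatever the number and size of the spiked eigenvalues. We also give the rate for all other spectra, and treat overlapping populations and unequal sample sizes. No correction of the intercept makes the support vector machine (SVM) optimal in general. For a bounded number of spikes, we give a polynomial-time modification of the SVM that nearly attains the rate. Finally, we determine the minimax rate when unlabeled observations are available.

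## 1. Introduction

Gene expression and imaging studies often record far more variables than individuals. We study classification in such high-dimension, low-sample-size (HDLSS) settings. Let $\pi_1$ and $\pi_2$ be distributions on $\mathbb R^d$ with unknown means $\mu_i$ and covariance matrices $\Sigma_i$. A sample $x_{i1},\dots,x_{in_i}$ with $n_i\ge2$ is drawn from each, and a new observation $x_0$ is to be classified. All observations are independent. Put
$$n=\min(n_1,n_2),\quad N=n_1+n_2,\quad \Delta=\|\mu_1-\mu_2\|^2,\quad t_1=-1,\quad t_2=1 .$$
Let $e(i)$ be the probability, averaged over the training data, of misclassifying $x_0\sim\pi_i$. A classifier is *consistent* if $e(1)+e(2)\to0$.

Hall et al. (2005) and Chan and Hall (2009) studied the effect of high dimension on the SVM. Nakayama et al. (2017) identified its bias term $\kappa=\mathrm{tr}(\Sigma_1)/n_1-\mathrm{tr}(\Sigma_2)/n_2$ and removed it by shifting the intercept. For fixed $N$, their bias-corrected SVM (BC-SVM) is consistent if the squared norms concentrate and
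$$\mathrm{tr}(\Sigma_i^2)/\Delta^2\to0,\qquad i=1,2. \tag{1}$$
The distance-based classifier of Aoshima and Yata (2014) needs only (1). However, (1) excludes every eigenvalue comparable to $\Delta$. Aoshima and Yata (2019) and Nakayama (2026) treated a fixed number of large eigenvalues under further moment conditions. Cao et al. (2021) and Tsigler et al. (2025) gave finite-sample bounds for location mixtures of two clusters.

Margin theory needs no cluster structure. When only a radius and a margin are specified, the SVM is minimax optimal (Hanneke and Kontorovich, 2021). Sabato et al. (2013) brought the whole spectrum into the analysis. They characterized the sample complexity of margin-error minimizers by a truncated trace, up to logarithms and at constant error levels. Their lower bound concerns only those rules, and they noted that a generative rule can do much better on a Gaussian mixture.

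These results do not say how much of the difficulty belongs to the classifier and how much to the problem. We answer this question for every spectrum, with no moment assumptions beyond the covariance matrices.

As an example, let the populations be separated by a slab of width $\gamma\ge1$. Allow $k$ eigenvalues of arbitrary size and bound the others by one. Let $n_1=n_2=n$, $1\le k\le n$ and $d\ge3n$. Our results give the following worst-case error rates, up to absolute constants and capped at one.

| Classifier | Worst-case error rate |
|---|---|
| SVM with any cost and any intercept | at least $k/n+\{d/(n\gamma^2)\}^{1/2}$ |
| Best classifier | $k/n+\{d/(n\gamma^4)\}^{1/3}$ |
| Best classifier with unlimited unlabeled data | $k/n+1/\gamma^2$ |

Section 2 gives the model and a lower bound for the SVM. Section 3 introduces the cross-data classifier and states the main result, Theorem 3. Section 4 evaluates the rates for two families of spectra. Section 5 treats unlabeled observations. All proofs are in the Appendix.

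Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. SVM under General Eigenvalue Structures

### 2.1. Populations separated by a slab

Fix $\gamma>0$, $0\le\delta\le1/2$ and $\lambda_1\ge\cdots\ge\lambda_d=0$ with $\lambda_1>0$. The convention $\lambda_d=0$ can be met by appending a zero coordinate; it leaves room for the lower-bound constructions. We assume:

**(C-i)** The $j$-th largest eigenvalue of $\Sigma_i$ is at most $\lambda_j$, for all $j$ and $i=1,2$.

**(C-ii)** There are a unit vector $u$ and a number $b$ such that
$$\sum_{i=1}^2\Pr\{t_i(u^Tx_{i1}+b)<\gamma/2\}\le\delta .$$

The eigenvectors are unknown and may differ between the populations. Under (1), Chebyshev's inequality gives (C-ii) with $\gamma^2=\Delta/4$ and $\delta\to0$. In general, $u$ need not be close to the direction of $\mu_2-\mu_1$.

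The minimax misclassification rate is
$$\mathcal E=\inf\sup\{e(1)+e(2)\}.$$
The infimum is over all classifiers, possibly randomized. The supremum is over all pairs satisfying (C-i) and (C-ii).

For $q=1,2$, let
$$D_q(s)=\sum_{j}\min(1,\lambda_j/s)^q ,$$
and let $\varepsilon_q(n)$ be the unique positive solution of $n\varepsilon=D_q(\varepsilon\gamma^2)$. Since $D_q$ is nonincreasing,
$$\varepsilon_q(n')\le\varepsilon_q(n)\le(n'/n)\,\varepsilon_q(n')\qquad\text{for }n'\ge n. \tag{2}$$
The analogue for $q=\infty$ only counts eigenvalues:
$$\varepsilon_\infty(n)=\max_j\min(j/n,\ \lambda_j/\gamma^2).$$

### 2.2. A bias that the intercept cannot absorb

Let $\bar x_i$ be the sample means. Consider a rule that assigns $x_0$ to $\pi_2$ exactly when $v^Tx_0+\hat b\ge0$, where $\hat b$ is any function of the data. We say that it is of *SVM type* if either $v=0$, or $v=p_2-p_1$ with $p_i$ in the convex hull of the $i$-th sample and
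$$\|v\|\le\|\bar x_2-\bar x_1\|. \tag{3}$$

The hard-margin and soft-margin SVMs are of this type, even with data-dependent costs that differ between the classes. Indeed, averaging the dual variables within each class preserves feasibility and the linear term of the dual objective. Optimality then gives (3) after rescaling. The BC-SVM and the distance-based classifier are also of SVM type.

**Theorem 1.** *Let $n_1=n_2=n$. For every rule of SVM type there is a pair satisfying (C-i) and (C-ii), with $\delta=0$ and $\Sigma_1=\Sigma_2$, such that*
$$e(1)+e(2)\ge c\min\{1,\ \lambda_1/\gamma^2,\ \varepsilon_1(n)\}.$$

**Remark 1.** Here $\kappa=0$, so the failure lies in the direction $v$. The quantity $D_1(\gamma^2)$ is essentially the margin-adapted dimension of Sabato et al. (2013).

## 3. Cross-Data Classifier and the Minimax Rate

### 3.1. Spiked and non-spiked parts

In this subsection we scale the data so that $\gamma=1$. A *mixture draw* is a pair $(x,y)$ in which $y=t_i$ and $x\sim\pi_i$ with probability $1/2$ for each $i$. We obtain $n$ independent mixture draws by choosing, for each $l\le n$, between $x_{1l}$ and $x_{2l}$ with a fair coin.

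Fix $0\le k<d$. Let $H$ be spanned by $u,\mu_1,\mu_2$ and the first $k$ eigenvectors of each $\Sigma_i$. Its dimension is at most $k_*=2k+3$. Let $P$ be the orthogonal projection onto $H$, and put
$$Q=I-P,\qquad S=Q(\Sigma_1+\Sigma_2)Q,\qquad F^2=\sum_{j>k}\lambda_j^2 .$$
These objects are used only in the analysis.

Given points $z_1,\dots,z_\ell$, called *landmarks*, let $Z=(z_1,\dots,z_\ell)$. For an integer $r\ge1$, define
$$\mathcal A_r=\Big\{\alpha\in\mathbb R^\ell:\ \max_l|\alpha_l|\le1/r,\ \sum_l|\alpha_l|\le2\Big\},\qquad \mathcal V_r=\{Z\alpha:\alpha\in\mathcal A_r\}.$$
Note that $\|\alpha\|^2\le2/r$ on $\mathcal A_r$.

The first lemma finds a vector in $\mathcal V_r$ whose projection onto $H$ classifies well. Its bound does not involve the sizes of the eigenvalues.

**Lemma 1.** *Assume (C-ii), and let the landmarks be $\ell$ independent mixture draws. There are $v\in\mathcal V_r$ and $b_*\in\mathbb R$, determined by the labeled landmarks and the populations, such that an independent mixture draw $(x,y)$ satisfies*
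$$\Pr\{y(v^TPx-b_*)<1/2\}\le\delta+C(r+k)/\ell .$$

The second lemma controls the remaining part uniformly over $\mathcal V_r$. Because it is uniform, $Qx$ may depend arbitrarily on $Px$.

**Lemma 2.** *Assume (C-i). Let $z_1,\dots,z_\ell,x_1,\dots,x_m$ be independent, each drawn from $\pi_1$, $\pi_2$ or their mixture. With $\tau=1/32$, put*
$$Y^2=\max_{v\in\mathcal V_r}v^TSv,\qquad W=\max_{v\in\mathcal V_r}\sum_{j=1}^m(|v^TQx_j|-\tau)_+ .$$
*Then*
$$E Y^2\le C\Big(\frac{\ell\lambda_{k+1}^2}{r}+\frac{\ell F^2}{r^2}\Big),\qquad EW\le C\Big(m\,EY^2+F\sqrt{m\ell/r}\Big).$$

### 3.2. The classifier

Let $U_0\subset U_1\subset\cdots$ be subspaces of $\mathbb R^{m+1}$ with $\dim U_t\le t+1$. For $y\in\{-1,1\}^{m+1}$, define
$$\Lambda(y)=\min_{t\ge0}\ \min_{f\in U_t}\big(t+\#\{j:y_jf_j\le0\}\big).$$

**Lemma 3.** *There is a rule, depending only on these subspaces, that predicts any one coordinate of $y$ from the others. For every $y$, it errs on at most $20\Lambda(y)+30$ coordinates.*

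The **cross-data classifier** is defined as follows, with $m=\lfloor n/2\rfloor$.

1. Use $m$ mixture draws as the landmarks $Z$.
2. Take $m$ further mixture draws and insert $x_0$ among them at a uniformly random position. Let these $m+1$ points be the rows of $X$.
3. Let $U_t$ be spanned by the vector of ones and the first $t$ left singular vectors of $M=XZ$ (all of them if $t>m$).
4. Predict the label of $x_0$ by the rule of Lemma 3.

The classifier does not use $\gamma$, $\delta$ or the $\lambda_j$.

**Theorem 2.** *Under (C-i) and (C-ii), the cross-data classifier satisfies*
$$e(1)+e(2)\le C\{\delta+\varepsilon_2(n)+1/n\}.$$

**Remark 2.** Several ingredients come from earlier work.

- The matrix $M$ contains no squared norm of an observation. Yata and Aoshima (2010) used the singular value decomposition of such a cross data matrix for principal component analysis.
- Landmark features were studied by Srebro (2007) and Balcan et al. (2008). For bounded kernels they obtained guarantees involving $\gamma^{-4}$.
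- Lemma 1 combines reduced convex hulls (Bennett and Bredensteiner, 2000) with leave-one-out counting (Vapnik, 2000).
- Lemma 3 is a layered form of the one-inclusion rule of Haussler et al. (1994). Long (1999) gave an earlier version of that rule that tolerates wrong labels.

### 3.3. Optimality

Define
$$R(n)=\min\Big\{1,\quad \delta+\varepsilon_2(n),\quad \frac{\lambda_1}{\gamma^2}+\frac{\sum_j\lambda_j^2}{n\gamma^4}\Big\}.$$

**Theorem 3.** *For every spectrum and all $\gamma,\delta,n_1,n_2$,*
$$\max\Big\{c\,\frac nN\,R(n),\ \ \frac{c\,R(n)}{\log^3(eN/n)}-\frac1n\Big\}\le\mathcal E\le C\,R(n).$$
*In particular, $\mathcal E\asymp R(n)$ when $n_1=n_2$. The upper bound is attained by the cross-data classifier or by the distance-based classifier.*

If $\lambda_1\ge\gamma^2$, the last entry of $R(n)$ can be dropped, and the cross-data classifier alone attains the upper bound.

**Corollary 1.** *Let the parameters vary along a sequence with $\delta\to0$ and $N/n$ bounded. Some classifier is consistent uniformly under (C-i) and (C-ii) if and only if*
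$$\frac1n\sum_j\min\Big(1,\frac{\lambda_j^2}{\gamma^4}\Big)\to0. \tag{4}$$
*Condition (4) is sufficient without any restriction on $N/n$.*

**Remark 3.** For fixed $n$, condition (4) reads $\sum_j\lambda_j^2/\gamma^4\to0$. This is (1) with $\gamma^2$ in place of $\Delta$, so that condition is necessary in the minimax sense. When $n$ grows, a spike contributes only one to the sum in (4), however large it is.

**Remark 4.** For unbalanced samples, Theorem 3 determines $\mathcal E$ up to a factor $\log^3(eN/n)$ and an additive $1/n$. Some dependence on the larger sample is real. If $\delta=0$ and $\pi_2$ were known, testing membership of its support would make no errors.

### 3.4. A polynomial-time version

The rule in Lemma 3 is not computationally efficient. Theorem 2 includes learning noisy halfspaces within a constant factor of the best error, and there is evidence that this is hard (Daniely, 2016). We now give an efficient rule under a hinge-loss version of (C-ii):

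**(C-ii′)** There are a unit vector $u$ and a number $b$ such that
$$\sum_{i=1}^2E\{\gamma/2-t_i(u^Tx_{i1}+b)\}_+\le\delta\gamma .$$

From each sample take disjoint blocks $0,1,\dots,B$ of size $m=\lfloor n/(B+1)\rfloor$. Let $K_{is}$ be the *reduced hull* of block $s$ of class $i$, that is, the set of its convex combinations with all weights at most $1/r$. Let $K_i$ be the convex hull of $K_{i1}\cup\dots\cup K_{iB}$. The **cross-data SVM** computes
$$\hat v\in\arg\max_{v\in K_2-K_1}G(v),\qquad G(v)=\min_{z\in K_{20}-K_{10}}v^Tz. \tag{5}$$
In block 0, let $q_1$ be the $r$-th largest value of $\hat v^Tx$ in class 1, and let $q_2$ be the $r$-th smallest value in class 2. Assign $x_0$ to $\pi_2$ exactly when $\hat v^Tx_0\ge(q_1+q_2)/2$.

The average of the $r$ smallest of numbers $a_j$ equals $\max_q\{q-r^{-1}\sum_j(q-a_j)_+\}$. Hence (5) is a linear program of polynomial size. Its objective has the form used by Demiriz et al. (2002).

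**Theorem 4.** *Assume (C-i) and (C-ii′). Fix $0\le k<d$ and let $B=50(k+2)$. There is an absolute constant $C_0$ with the following property. If*
$$C_0B\bigg\{\delta+\frac{\lambda_{k+1}}{\gamma^2}+\Big(\frac{\sum_{j>k}\lambda_j^2}{n\gamma^4}\Big)^{1/3}+\frac{B\log n}{n}\bigg\}\le\varepsilon\le1$$
*and $r=\lceil m\varepsilon\rceil$, then with probability at least $3/4$ the conditional error rates of the cross-data SVM sum to at most $C\varepsilon$.*

**Remark 5.** Run the rule on $J$ independent samples and take a majority vote. By Hoeffding's inequality, at least $2J/3$ runs succeed except with probability $e^{-J/72}$. In that case an error of the vote requires errors by at least $J/6$ successful runs. Its error rates therefore sum to at most $6C\varepsilon$.

## 4. Performances of the Classifiers

We compare orders of magnitude for $n_1=n_2=n$ and $\delta=0$. The constants have not been optimized, and we make no claim about numerical performance in small samples.

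### 4.1. Spiked spectra

Let $\lambda_k\ge\gamma^2\ge1$ and $\lambda_{k+1}=\dots=\lambda_{d-1}=1$, with $1\le k\le n$ and $d\ge3n$. For $\varepsilon\le1$,
$$D_q(\varepsilon\gamma^2)=k+(d-k-1)\min\{1,1/(\varepsilon\gamma^2)\}^q .$$
Theorems 1 and 3 give the first two rows of the table in Section 1.

Uniform consistency is thus possible exactly when $k/n\to0$ and $\gamma^2/\sqrt{d/n}\to\infty$. A rule of SVM type needs $\gamma^2/(d/n)\to\infty$.

For fixed $k$, the bound of Theorem 4 has order $(\log n)/n+\{d/(n\gamma^4)\}^{1/3}$. This is the minimax order apart from the logarithm, uniformly in the sizes of the spikes.

### 4.2. Power-law spectra

Let $\gamma=1$ and $\lambda_j=j^{-a}$ for $j<d$, with $d>n$. If $a>1/2$, the minimax rate has order $n^{-a/(a+1)}$, with constants depending on $a$ but not on $d$.

For fixed $n$ and $d\to\infty$ there are two thresholds. If $a\le1$, the worst-case error of every rule of SVM type stays above an absolute constant. If $a\le1/2$, the same holds for every classifier.

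## 5. Unlabeled Observations

Suppose we also have $n_0$ independent unlabeled observations from $(\pi_1+\pi_2)/2$. Let $\mathcal E(n_0)$ be the resulting minimax rate under (C-i) and (C-ii).

**Theorem 5.** *If $n_1=n_2=n$ and $\lambda_1\ge\gamma^2$, then for every $n_0\ge0$,*
$$\mathcal E(n_0)\asymp\min\{1,\ \delta+\varepsilon_\infty(n)+\varepsilon_2(n+n_0)\}.$$

To reach an error of order $\varepsilon\ge\delta$, labels are therefore needed only for the eigenvalues above $\varepsilon\gamma^2$. Unlabeled data can pay the whole cost of the smaller ones. This gives the last row of the table in Section 1. The classifier used for Theorem 5 may depend on $\gamma$ and the $\lambda_j$.

## Appendix

By scaling, we take $\gamma=1$ throughout. Ties are broken by fixed measurable rules. For the symmetrization, contraction, Efron–Stein, Pinsker and Gaussian concentration inequalities, see Boucheron et al. (2013). The vectors $e_0,e_1,\dots$ are orthonormal.

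**Lemma A.1.** *Let $n_1=n_2=n$. Every classifier, with any number of unlabeled observations, has $e(1)+e(2)\ge\min\{1,\varepsilon_\infty(n)\}/8$ for some admissible pair with $\delta=0$ and $\Sigma_1=\Sigma_2$.*

*Proof.* Fix $j$ with $\lambda_j>0$ and put $p=\min(1,j/n,\lambda_j)/4$. Take independent uniform signs $\theta_1,\dots,\theta_j$. Let $\pi_2$ give mass $1-p$ to $e_0$ and mass $p/j$ to each $\theta_l\sqrt j\,e_l$. Let $\pi_1$ be its reflection through the origin.

The unit vector $(e_0+\sum_l\theta_le_l/\sqrt j)/\sqrt2$ separates the populations with width $\sqrt2$. Their common covariance has rank at most $j$ and largest eigenvalue at most $2p\le\lambda_j$. Their mixture does not depend on the signs.

With probability at least $1-2np/j\ge1/2$, neither of $\pm\sqrt j\,e_l$ occurs in the labeled sample. Each of these two points is then misclassified with probability $1/2$ on average over $\theta_l$. Summing over $l$ shows that $e(1)+e(2)$ has average at least $p/2$. ∎

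### Proof of Theorem 1

Let $\varepsilon=\min\{1,\lambda_1,\varepsilon_1(n)\}$, so that $D_1(\varepsilon)\ge n\varepsilon$. If $D_1(\varepsilon)<2$, then $\varepsilon\le2\min(1/n,\lambda_1)$ and Lemma A.1 applies. Otherwise put
$$\beta_j=\min(1,\lambda_j/\varepsilon),\qquad T=\sum_{j\ge2}\beta_j\ge n\varepsilon/2,\qquad p=2^{-15}\varepsilon .$$
Let $\pi_2$ give mass $1-p$ to $e_0$ and mass $p\beta_j/T$ to
$$x^{(j)}=-e_0+2e_1+\sqrt T e_j,\qquad j\ge2 .$$
Let $\pi_1$ be its reflection through the origin. Call the points $\pm x^{(j)}$ *rare*.

The vector $(e_0+e_1)/\sqrt2$ separates the populations with width $\sqrt2$. Also,
$$\Sigma_1=\Sigma_2\preceq E(x_{21}-e_0)(x_{21}-e_0)^T\preceq8p(e_1-e_0)(e_1-e_0)^T+2p\sum_{j\ge2}\beta_je_je_j^T .$$
Since $16p\le\lambda_1$ and $2p\beta_j\le\lambda_j$, (C-i) holds.

Let $\nu$ be the number of rare training points. We have $E\nu=2np$ and
$$E\|\bar x_2-\bar x_1\|^2=4\|\mu_2\|^2+2\,\mathrm{tr}(\Sigma_2)/n\le30+2pT/n .$$
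By Markov's inequality, with probability at least $1/2$,
$$\nu\le8np\quad\text{and}\quad\|\bar x_2-\bar x_1\|^2\le120+8pT/n .$$
Work on this event.

If $v=0$, the rule is constant and its conditional errors sum to one. Otherwise let $q$ be the total weight of rare points in $p_1$ and $p_2$. Their contributions to the coordinates $e_j$, $j\ge2$, of $v$ are all nonnegative. Hence $Tq^2\le\nu\|v\|^2$, and (3) gives
$$q^2\le960np/T+64p^2<1/9 .$$

The $e_0$ and $e_1$ coordinates of $v$ are $2-2q$ and $2q$. For every index $j$ absent from the sample, we therefore have $v^Tx^{(j)}=6q-2<0$. Whatever the intercept, one of $x^{(j)}$ and $-x^{(j)}$ is misclassified.

The absent indices carry mass at least $p(1-\nu/T)\ge p/2$ in each class. Thus $e(1)+e(2)\ge p/4$. ∎

### Proof of Lemma 1

We may assume $r\le\ell/8$. Call a labeled point *good* if $y(u^Tx+b)\ge1/2$. The number of good landmarks in each class is binomial with mean at least $\ell/4$. By Chebyshev's inequality, both numbers are at least $r$ except with probability $32/\ell$. On the exceptional event, set $v=0$ and $b_*=0$.

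Otherwise let $K_i$ be the reduced hull of the good landmarks of class $i$. Choose $p_i\in K_i$ to minimize $\|P(p_2-p_1)\|$. Put
$$v=p_2-p_1\in\mathcal V_r,\qquad w=Pv,\qquad c_i=w^Tp_i,\qquad b_*=(c_1+c_2)/2 .$$
The vector $w$ is unique. By optimality, $c_1=\max_{z\in K_1}w^Tz$ and $c_2=\min_{z\in K_2}w^Tz$, so the $c_i$ are unique too. Since $u\in H$, we have $u^Tw=u^Tv\ge1$. Hence $c_2-c_1=\|w\|^2\ge1$.

A new draw fails to be good with probability at most $\delta$. It remains to bound the probability that it is good, belongs to some class $i$, and satisfies
$$t_i(w^Tx-c_i)<0. \tag{A.1}$$

Add the new draw to the landmarks and solve the same problem for all $\ell+1$ points. In each class, choose optimal weights at an extreme point of the polytope of weights that give the same $Pp_i$. This polytope has at most $k_*+1$ equality constraints. So at most $k_*+1$ weights lie strictly between $0$ and $1/r$, and at most $r+k_*$ weights are nonzero.

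Consider a good point $x$ of class $i$ with weight zero. Removing it leaves $w,c_1,c_2$ unchanged. Also, $(1-1/r)p_i+x/r$ lies in the reduced hull of the enlarged sample, so $t_i(w^Tx-c_i)\ge0$.

Thus at most $2(r+k_*)$ of the $\ell+1$ points are good and satisfy (A.1) when left out. By exchangeability, the required probability is at most $2(r+k_*)/(\ell+1)$. ∎

### Proof of Lemma 2

By the definition of $H$,
$$Q\mu_i=0,\qquad Q\Sigma_iQ\preceq\lambda_{k+1}I,\qquad \mathrm{tr}\{(Q\Sigma_iQ)^2\}\le F^2 .$$
Consequently,
$$E(x_j^TQz_l)^2\le F^2. \tag{A.2}$$

For $\theta>0$, the function $(|s|-\theta)_+$ is 1-Lipschitz and at most $s^2/(4\theta)$. Let $\xi_l$ be independent vectors, $V$ a bounded set and $\sigma_l$ independent uniform signs. Symmetrization and contraction give
$$E\sup_{h\in V}\sum_l(|h^T\xi_l|-\theta)_+\le\frac1{4\theta}\sup_{h\in V}\sum_lE(h^T\xi_l)^2+2E\sup_{h\in V}h^T\sum_l\sigma_l\xi_l. \tag{A.3}$$

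Take $\xi_l=S^{1/2}Qz_l$. Then $E\xi_l\xi_l^T\preceq2\lambda_{k+1}^2I$ and $E\|\xi_l\|^2\le2F^2$. Moreover,
$$Y=\max_{\|h\|\le1,\ \alpha\in\mathcal A_r}\sum_l\alpha_lh^T\xi_l\le2\theta+\frac1r\max_{\|h\|\le1}\sum_l(|h^T\xi_l|-\theta)_+ .$$
Applying (A.3) and minimizing over $\theta$ yields
$$EY\le2\lambda_{k+1}\sqrt{\ell/r}+2F\sqrt{2\ell}/r .$$
Replacing $\xi_l$ by $\xi_l'$ changes $Y$ by at most $\|\xi_l-\xi_l'\|/r$. The Efron–Stein inequality gives $\mathrm{Var}(Y)\le2\ell F^2/r^2$, which proves the first bound.

Next apply (A.3) conditionally on the landmarks, with vectors $Qx_j$, set $\mathcal V_r$ and $\theta=\tau$. The first term is at most $mY^2/(4\tau)$. For $g=\sum_j\sigma_jQx_j$,
$$\max_{v\in\mathcal V_r}v^Tg\le\sqrt{2/r}\,\|Z^Tg\| .$$
By (A.2), $E\|Z^Tg\|^2\le m\ell F^2$. This proves the second bound. ∎

### Proof of Lemma 3

We use the following result of Haussler et al. (1994). Suppose $\mathcal C\subset\{-1,1\}^{m+1}$ has Vapnik–Chervonenkis (VC) dimension $V$. Join two members of $\mathcal C$ if they differ in exactly one coordinate. Then the edges can be oriented so that every out-degree is at most $V$.

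Let $\mathcal C_t=\{y:\Lambda(y)\le t\}$. Each member is within Hamming distance $t$ of the sign vector of some $f\in U_t$, where zero is given sign $-1$. These sign vectors have VC dimension at most $t+1$. If $\mathcal C_t$ shatters $V\ge t+1$ coordinates, Sauer's lemma gives
$$2^V\le\Big\{\sum_{i\le t+1}\binom Vi\Big\}^2\le\Big(\frac{eV}{t+1}\Big)^{2(t+1)} .$$
This forces $V\le10(t+1)$. Fix an orientation of each $\mathcal C_t$ with out-degrees at most $10(t+1)$.

Given all coordinates but one, let $y^+$ and $y^-$ be the two completions. Put $t=\max\{\Lambda(y^+),\Lambda(y^-)\}$, and predict the completion toward which their edge points in $\mathcal C_t$.

Changing one coordinate changes $\Lambda$ by at most one. Each error at $y$ is therefore an outgoing edge in $\mathcal C_{\Lambda(y)}$ or $\mathcal C_{\Lambda(y)+1}$. There are at most $20\Lambda(y)+30$ such edges. ∎

### Proof of Theorem 2

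Let $x_0$ be a mixture draw. The labeled rows $(x_j,y_j)$ of $X$ are then independent mixture draws. The position of $x_0$ is uniform and independent of them and of $Z$. By Lemma 3,
$$\frac{e(1)+e(2)}2\le\frac{20E\Lambda(y)+30}{m+1}. \tag{A.4}$$

Put $\varepsilon=\max\{\varepsilon_2(n),1/m\}$. We may assume $\varepsilon\le1$. Let $k=\#\{j:\lambda_j>\varepsilon\}$ and $r=\lceil m\varepsilon\rceil\le2m\varepsilon$. Since
$$k+F^2/\varepsilon^2=D_2(\varepsilon)\le n\varepsilon\le3m\varepsilon,$$
we have $k\le3r$ and $F^2\le3m\varepsilon^3$. Lemma 2 gives $EY^2\le C\varepsilon$.

Take $v=Z\alpha$ and $b_*$ from Lemma 1. In the decomposition $M=XPZ+XQZ$, the first matrix has rank at most $k_*$. The $(k_*+r+1)$-th singular value of $M$ is therefore at most the $(r+1)$-th singular value of $XQZ$. The latter is at most $\|XQZ\|_{\rm F}/\sqrt r$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Let $\rho$ be the residual of $M\alpha$ after projection onto the first $k_*+r$ left singular vectors of $M$. By (A.2),
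$$E\|\rho\|^2\le\frac2{r^2}E\|XQZ\|_{\rm F}^2\le\frac{2m(m+1)F^2}{r^2}\le12r .$$

The vector $f=M\alpha-\rho-b_*\mathbf 1$ belongs to $U_{k_*+r}$, and
$$f_j=(v^TPx_j-b_*)+v^TQx_j-\rho_j .$$
Thus $y_jf_j>0$ unless at least one of the following occurs:
$$y_j(v^TPx_j-b_*)<1/2,\qquad |v^TQx_j|\ge1/4,\qquad |\rho_j|\ge1/4 .$$
Lemma 1 and Chebyshev's inequality now give
$$E\Lambda(y)\le k_*+r+(m+1)\Big\{\delta+\frac{C(r+k)}m+16EY^2\Big\}+16E\|\rho\|^2\le Cm(\delta+\varepsilon).$$
Substitution in (A.4) completes the proof. ∎

### Proof of the upper bound in Theorem 3

Let $S_i$ be the unbiased sample covariance matrices. The distance-based classifier uses the sign of
$$\{x_0-(\bar x_1+\bar x_2)/2\}^T(\bar x_2-\bar x_1)-\frac{\mathrm{tr}(S_1)}{2n_1}+\frac{\mathrm{tr}(S_2)}{2n_2}.$$
We follow the calculation of Aoshima and Yata (2014). Write $z$ for centered observations and put $\mu=\mu_2-\mu_1$. For $x_0\sim\pi_2$, the statistic equals
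$$\frac\Delta2+\mu^T(z_0-\bar z_1)+z_0^T(\bar z_2-\bar z_1)+\frac{T_1-T_2}2,\qquad T_i=\sum_{j\ne l}\frac{z_{ij}^Tz_{il}}{n_i(n_i-1)} .$$
Its mean is $\Delta/2$ and its variance is at most $C(\Delta\lambda_1+\sum_j\lambda_j^2/n)$. The case $x_0\sim\pi_1$ is symmetric.

A mean lies within one standard deviation of any median. Hence (C-ii) gives $\sqrt\Delta\ge1-2\sqrt{\lambda_1}$. For $\lambda_1\le1/16$, Chebyshev's inequality yields
$$e(1)+e(2)\le C\Big(\lambda_1+\sum_j\lambda_j^2/n\Big). \tag{A.5}$$
For larger $\lambda_1$, (A.5) is trivial.

If $\varepsilon_2(n)\ge1/n$, Theorem 2 and (A.5) give $\mathcal E\le CR(n)$. Otherwise $D_2(\varepsilon_2(n))<1$. Then $\lambda_1<\varepsilon_2(n)$ and $\sum_j\lambda_j^2/n=\varepsilon_2(n)^3$, so (A.5) alone suffices. ∎

### Proof of the lower bound in Theorem 3

Assume $n_1=n$, and put $L=\log(eN/n)$ and $C_*=2^{20}$. We use Gaussian populations conditioned to avoid a slab. The conditioning reveals information about the slab, which we control by a change of measure.

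Let $0<p\le1$, $\omega\in\{0,1\}$ and $\Gamma=\mathrm{diag}(s_j)$, where $s_j>0$ and $\Gamma$ acts on coordinates orthogonal to $e_0$. For a nonzero vector $\theta$ in those coordinates, let $\zeta_\rho$ have the law $N(0,\Gamma/\rho)$ conditioned on $|\theta^T\zeta_\rho|\le\|\theta\|$. Define the populations as follows.

| | Rare, probability $p$ | Otherwise, if $\omega=0$ | Otherwise, if $\omega=1$ |
|---|---|---|---|
| $\pi_1$ | $\theta+\zeta_p$ | $3e_0$ | $\theta+\zeta_1$ |
| $\pi_2$ | $\zeta_p$ | $0$ | $\zeta_1$ |

Suppose $4\le\|\theta\|\le32$. The function $(e_0+\theta/\|\theta\|)^Tx$ is at least $3$ on $\pi_1$ and at most $1$ on $\pi_2$. Thus (C-ii) holds with $\delta=0$.

Conditioning a centered Gaussian vector on a symmetric slab keeps its mean zero and reduces its covariance. Therefore
$$\Sigma_i\preceq\Gamma+p(\theta-3e_0)(\theta-3e_0)^T\quad(\omega=0),\qquad \Sigma_i\preceq2\Gamma\quad(\omega=1). \tag{A.6}$$

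**Lemma A.2.** *Let $s=\max_js_j$ and $\Phi=\sum_js_j^2$. Suppose that*
$$s\le p/(8L),\qquad \Phi\ge C_*\,p\max\{p,\ n(p^2+\omega)\}.$$
*Then every classifier has $e(1)+e(2)\ge p/128$ for some $\theta$ with $4\le\|\theta\|\le32$.*

*Proof.* Give the coordinates of $\theta$ independent priors $N(0,\eta_j)$, where $\eta_j=64s_j^2/\Phi$. The variable $\|\theta\|^2/64$ has mean one and second moment at most three. The Paley–Zygmund and Markov inequalities give
$$\Pr(4\le\|\theta\|\le32)\ge3/16-1/16=1/8 .$$

With probability at least $1/2$, at most $4np$ observations from $\pi_1$ are rare and at most $4Np$ observations are rare in total. Condition on any such pattern of rare observations. The pattern is independent of $\theta$.

Given the training data, let $h(x)$ be the probability that the classifier assigns $x$ to $\pi_1$. Define
$$A(\theta)=E_z\{h(\theta+z)-h(z)\},\qquad z\sim N(0,\Gamma/p).$$
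By the total variation bound for Gaussian shifts, $A$ is 1-Lipschitz in the norm $|a|_*=(p\sum_ja_j^2/s_j)^{1/2}$.

*The model without conditioning.* Let $\Pr_0$ be the joint law of $\theta$ and the data when the slab conditioning is omitted. The likelihood for $\theta_j$ is Gaussian with precision $\iota/s_j$, where $\iota\le4n(p^2+\omega)$.

Let $\hat\theta$ be the posterior mean. Its coordinates are independent centered normals with variances at most $\min(\eta_j,\iota\eta_j^2/s_j)$. The residual $\theta-\hat\theta$ is independent of the data. Its coordinates are independent centered normals with variances $\eta_j'\le\eta_j$.

First,
$$E_0|\hat\theta|_*^2\le p\iota\sum_j\eta_j^2/s_j^2=2^{12}p\iota/\Phi\le1/64 .$$
Second, given the data, the mean of $A(\theta-\hat\theta)$ is at most the total variation distance between $N(0,\Gamma/p+\mathrm{diag}(\eta_j'))$ and $N(0,\Gamma/p)$. By Pinsker's inequality and $a-\log(1+a)\le a^2/2$ for $a\ge0$, this distance is at most
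$$\Big\{\frac18\sum_j(p\eta_j/s_j)^2\Big\}^{1/2}=(2^9p^2/\Phi)^{1/2}\le1/8 .$$

Now $A(\theta)\le|\hat\theta|_*+A(\theta-\hat\theta)$. Each term is a Lipschitz function of a standard normal vector, the second conditionally on the data. Both squared Lipschitz constants are at most $\max_jp\eta_j/s_j=64ps/\Phi$. Gaussian concentration gives
$$\Pr\nolimits_0\{A(\theta)\ge1/2\}\le2\exp\Big(-\frac{\Phi}{2^{13}ps}\Big)\le2\exp\{-128\max(1,ns)\}. \tag{A.7}$$

*Restoring the conditioning.* For $\rho\in\{p,1\}$, the event removed in defining $\zeta_\rho$ has probability at most
$$e^{-\rho/(2s)}\le\frac{4s}{\rho}e^{-2L}\le\frac{sn}{\rho N}\le\frac18 .$$
These probabilities sum to at most $5ns$ over the training sample. Since $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$, the true joint law has density at most $e^{10ns}$ with respect to $\Pr_0$.

By (A.7), the true probability of $A(\theta)\ge1/2$ is at most $1/16$. Hence, with probability at least $1/16$, both $4\le\|\theta\|\le32$ and $A(\theta)<1/2$ hold.

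On that event, the two error probabilities for a rare test point sum to at least $1-A(\theta)-2/8\ge1/4$. Averaging over admissible $\theta$ gives the bound $\frac12\cdot\frac1{16}\cdot\frac p4$. ∎

We now combine three lower bounds.

*Overlap.* Put $p=\min(\delta/2,\lambda_1)$. Let $\pi_i$ give mass $p$ to $0$ and mass $1-p$ to $t_ie_0$. This pair is admissible, so
$$\mathcal E\ge\min(\delta,\lambda_1)/2. \tag{A.8}$$

*The case $\omega=0$.* Let $\varepsilon=\min\{1,\lambda_1,\varepsilon_2(n)\}$ and $D=D_2(\varepsilon)\ge n\varepsilon$. Suppose first that $D\ge128C_*L^2$. Take
$$p=\frac{\varepsilon}{128C_*L^2},\qquad s_j=\frac p{8L}\min(1,\lambda_j/\varepsilon)\quad(j\ge2,\ \lambda_j>0).$$
By (A.6), the largest eigenvalue of $\Sigma_i$ is at most $1034p\le\lambda_1$. By interlacing, its $j$-th eigenvalue is at most $s_j\le\lambda_j$ for $j\ge2$. So (C-i) holds. Also,
$$\Phi=\frac{p^2(D-1)}{64L^2}\ge\frac{p^2D}{128L^2}\ge C_*\max(p^2,np^3).$$
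Lemma A.2 gives $\varepsilon\le CL^2\mathcal E$.

If instead $D<128C_*L^2$, then $\varepsilon\le CL^2\min(1/n,\lambda_1)$. In both cases,
$$\varepsilon\le CL^2\{\mathcal E+\min(1/n,\lambda_1)\}. \tag{A.9}$$

*The case $\omega=1$.* Let $f=\min(1,\sum_j\lambda_j^2/n)$. Suppose first that $\lambda_1\le f/(32C_*L)$. Take $p=f/(8C_*)$ and $s_j=\lambda_j/2$ for the positive $\lambda_j$. Then (C-i) holds, $s\le p/(8L)$, and $\Phi\ge nf/4=2C_*np$. Lemma A.2 gives $R(n)\le2f\le C\mathcal E$.

Otherwise $f\le CL\lambda_1$, and so
$$R(n)\le CL\{\min(\delta,\lambda_1)+\varepsilon\}.$$

Together with (A.8) and (A.9), these bounds give in every case
$$R(n)\le CL^3\{\mathcal E+\min(1/n,\lambda_1)\}. \tag{A.10}$$
This proves the logarithmic lower bound.

When $n_1=n_2$, $L$ is an absolute constant, and (A.10) with Lemma A.1 gives $\mathcal E\ge cR(n)$. In general, enlarging both samples to size $N$ cannot increase the minimax rate. By (2), $\mathcal E\ge cR(N)\ge c(n/N)R(n)$. ∎

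### Proof of Corollary 1

For $\varepsilon\le1$, we have $D_2(1)\le D_2(\varepsilon)\le D_2(1)/\varepsilon^2$. Put $a=D_2(1)/n$. It follows that
$$\min(1,a)\le\min\{1,\varepsilon_2(n)\}\le a^{1/3}.$$
Also $a\le\sum_j\lambda_j^2/n$. Hence $\min(1,a)\le R(n)\le\delta+a^{1/3}$, and Theorem 3 gives the result. ∎

### Proof of Theorem 4

Use the $2Bm$ points in blocks $1,\dots,B$ as landmarks, so that $K_2-K_1\subset\mathcal V_r$. Apply Lemma 2 with the $2m$ points of block 0 as the $x_j$. The assumption on $\varepsilon$ gives $m\ge2$, $n\le4Bm$ and $r\le2m\varepsilon$, and then
$$EY^2\le C\varepsilon/C_0,\qquad EW\le Cr/C_0 .$$
Let $T$ be the sum of $\{1/2-t_i(u^Tx+b)\}_+$ over the landmarks. By (C-ii′), $ET\le Bm\delta\le r/C_0$. For $C_0$ large enough, Markov's inequality shows that with probability at least $0.9$,
$$Y^2\le\varepsilon,\qquad W\le\tau r,\qquad T\le r/4. \tag{A.11}$$

Choose $p_i\in K_i$ to minimize $\|P(p_2-p_1)\|$. Put $v=p_2-p_1$, $w=Pv$ and $c_i=w^Tp_i$. On (A.11), $u^Tw\ge1-T/r\ge3/4$. Hence $c_2-c_1=\|w\|^2\ge1/2$.

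We next leave out whole blocks, as in the scenario argument of Calafiore and Campi (2005). Add $K_{20}$ to the hulls that generate $K_2$, and solve the nearest-point problem again. By Carathéodory's theorem, the optimal $Pp_2$ can be formed from at most $k_*+1$ blocks. Removing any other block leaves $w$ and $c_2$ unchanged, and its reduced hull lies in $\{z:w^Tz\ge c_2\}$.

The same argument applies to class 1. By exchangeability of the blocks, the original solution satisfies
$$\max_{z\in K_{10}}w^Tz\le c_1,\qquad \min_{z\in K_{20}}w^Tz\ge c_2, \tag{A.12}$$
except with probability $2(k_*+1)/(B+1)\le0.08$.

For $z\in K_{20}-K_{10}$, we have $|v^TQz|\le2\tau+W/r\le3\tau$. On (A.11) and (A.12), therefore,
$$q_2-q_1\ge G(\hat v)\ge G(v)\ge1/2-3\tau\ge12\tau .$$

At most $W/\tau\le r$ points of block 0 have $|\hat v^TQx|>2\tau$. Fewer than $r$ of its class-2 points have $\hat v^Tx<q_2$. The halfspace $\{x:\hat v^TPx<q_2-2\tau\}$ thus contains at most $2r$ of these class-2 points.

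We use the relative VC inequality (Boucheron et al., 2005, Section 5.1). For a class of sets with VC dimension $V$ and $m\ge2$ i.i.d. points, with probability at least $0.99$, every set has probability at most twice its empirical frequency plus $CV(\log m)/m$.

Halfspaces with normal vector in $H$ have VC dimension at most $k_*+1$. The halfspace above therefore has $\pi_2$-probability at most $C\varepsilon$. A class-2 point outside it is misclassified only if $|\hat v^TQx|\ge4\tau$. This has probability at most $Y^2/(4\tau)^2\le C\varepsilon$.

Class 1 is symmetric. The total failure probability is at most $0.1+0.08+0.02<1/4$. ∎

### Proof of Theorem 5

*Lower bound.* The bound (A.8) and Lemma A.1 remain valid with unlabeled data. A classifier with $n+n_0$ labeled observations per class can simulate the unlabeled sample. Since $\lambda_1\ge1$, Theorem 3 then gives $\mathcal E(n_0)\ge c\min\{1,\varepsilon_2(n+n_0)\}$. These three bounds prove the claim.

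*Upper bound.* Note that $\varepsilon_\infty(n)\ge1/n$. If $n_0<2n+2$, Theorem 2 and (2) suffice. Otherwise let
$$m=\lfloor n_0/2\rfloor\ge n+1,\qquad \varepsilon=\max\{\varepsilon_\infty(n),\varepsilon_2(m)\}.$$
We may assume $\varepsilon\le1$. Put $k=\#\{j:\lambda_j>\varepsilon\}$ and $r=\lceil m\varepsilon\rceil$. Then $k\le n\varepsilon$ and $F^2\le m\varepsilon^3$.

Use $m$ unlabeled points as landmarks. Form a pool of $m$ points from $n$ labeled mixture draws, the test point and $m-n-1$ further unlabeled points. Order the pool at random as the rows of $X$, and put $M=XZ$. As before, we take the test point to be a mixture draw.

For an $m\times m$ matrix $A$, define
$$\psi(A)=\max_{\alpha\in\mathcal A_r}\#\{j:|(A\alpha)_j|>1/8\}.$$
Using only $M$, choose $\hat M$ of rank at most $k_*$ to minimize $\psi(M-\hat M)$. The matrix $XPZ$ is a candidate, so
$$\psi(M-\hat M)\le\psi(XQZ)\le11W .$$
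By Lemma 2, $EW\le Cm\varepsilon$.

Take $v=Z\alpha$ and $b_*$ from Lemma 1, using the unobserved labels of the landmarks for the analysis only. Put $f=\hat M\alpha-b_*\mathbf 1$. Except at $22W$ or fewer indices, $f_j$ is within $1/4$ of $v^TPx_j-b_*$. The expected number of pool indices with $y_jf_j\le0$ is therefore at most $Cm(\delta+\varepsilon)$.

The $n+1$ positions of the labeled points and the test point form a uniform random subset. This subset is independent of the pool, the landmarks and all their labels. On average it contains at most $C(n+1)(\delta+\varepsilon)$ indices with $y_jf_j\le0$.

Apply Lemma 3 on these positions. Let $U_t=\{0\}$ for $t<k_*$. For $t\ge k_*$, let $U_t$ be the restriction of the span of $\mathbf 1$ and the columns of $\hat M$. Then
$$E\Lambda(y)\le k_*+C(n+1)(\delta+\varepsilon).$$
The test position is uniform within the subset, so $e(1)+e(2)\le C(\delta+\varepsilon)$. Finally, $\varepsilon_2(m)\le4\varepsilon_2(n+n_0)$ by (2). ∎

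## References

Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Ann. Inst. Statist. Math.* 66, 983–1010.

Aoshima, M., Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Ann. Inst. Statist. Math.* 71, 473–503.

Balcan, M.-F., Blum, A., Srebro, N. (2008). A theory of learning with similarity functions. *Mach. Learn.* 72, 89–112.

Bennett, K. P., Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. *Proc. ICML*.

Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Calafiore, G., Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102, 25–46.

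Cao, Y., Gu, Q., Belkin, M. (2021). Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. arXiv:2104.13628.

Chan, Y.-B., Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika* 96, 469–478.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *Proc. STOC*.

Demiriz, A., Bennett, K. P., Shawe-Taylor, J. (2002). Linear programming boosting via column generation. *Mach. Learn.* 46, 225–254.

Hall, P., Marron, J. S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. Ser. B* 67, 427–444.

Hanneke, S., Kontorovich, A. (2021). Stable sample compression schemes: new applications and an optimal SVM margin bound. *Proc. ALT*. arXiv:2011.04586.

Haussler, D., Littlestone, N., Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115, 248–292.

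Long, P. M. (1999). The complexity of learning according to two models of a drifting environment. *Mach. Learn.* 37, 337–354.

Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

Nakayama, Y., Yata, K., Aoshima, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Statist. Plann. Inference* 191, 88–100.

Sabato, S., Srebro, N., Tishby, N. (2013). Distribution-dependent sample complexity of large margin learning. *J. Mach. Learn. Res.* 14, 2119–2149.

Srebro, N. (2007). How good is a kernel when used as a similarity measure? *Proc. COLT*.

Tsigler, A., Chamon, L. F. O., Frei, S., Bartlett, P. L. (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

Vapnik, V. N. (2000). *The Nature of Statistical Learning Theory*, 2nd ed. Springer.

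Yata, K., Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *J. Multivariate Anal.* 101, 2060–2077.
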